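# Nonlinear Resolvents under Heterogeneous Profiles: a Lindeberg Criterion on the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,\dots,x_n$ be independent $p\times k$ random matrices with $k$ fixed, and let $\hat\theta$ solve
$$0\in\mathcal A(\theta)+\frac1n\sum_{i=1}^n x_i\,\psi_i(x_i^\top\theta).$$
Here $\mathcal A$ is an arbitrary maximal, strongly monotone operator, and each $\psi_i$ is a bounded continuous monotone map attached to the $i$-th sample. We construct an equivalent $\tilde\theta$, which is a Lipschitz image of a Gaussian vector and is determined by two matrix equations. Suppose that $p=O(n)$, that the matrices $\mathbb E[x_ix_i^\top]$ are bounded in operator norm, and that the variables $|x_i|^2/n$ are uniformly integrable. We prove that $W_2(\hat\theta,\tilde\theta)\to0$ for all such equations if and only if the off-diagonal entries of the Gram matrix satisfy Lindeberg's condition. The coordinates of a sample may be dependent, and the samples may have different laws. A finite-dimensional bound, with a logarithmic rate, is uniform in $\mathcal A$. Lipschitz, strongly monotone maps $\psi_i$ are covered under fourth-moment assumptions.

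## Introduction

We study deterministic equivalents for the solution $\hat\theta\in\mathbb R^p$ of
$$0\in\mathcal A(\theta)+\sum_{i=1}^nT_i(\theta),\qquad T_i(\theta):=\frac1n\,x_i\,\psi_i(x_i^\top\theta),\tag{1}$$
when $p$ may be proportional to $n$. If the responses $\psi_i$ are linear and $\mathcal A$ is affine, then $\hat\theta$ is a sample covariance resolvent applied to a vector. If all the maps are gradients, (1) is penalized convex risk minimization. In general, (1) also describes saddle points, monotone games and variational inequalities.

For the linear problem, concentration of the quadratic forms $x_i^\top Ax_i$ can replace independence of the coordinates [BZ08, Yas16]. Louart [Lou] obtained quantitative equivalents under this hypothesis, for heterogeneous samples and for sectorial matrix parameters. After multiplication by a phase, a sectorial matrix is a strongly monotone linear operator. This raises two questions. Does the theory survive when the operator is nonlinear? What is the exact condition on the data?

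We answer both, for $p=O(n)$, bounded second-moment matrices and uniformly integrable squared norms. The equivalent holds for every strongly monotone $\mathcal A$ and all bounded monotone responses exactly when
$$\mathcal L_n(\eta):=\frac1n\sum_{i\ne j}\mathbb E\Big[\Big|\frac{x_i^\top x_j}{n}\Big|^2\mathbf 1_{\{|x_i^\top x_j|>\eta n\}}\Big]\longrightarrow0\quad\text{for every }\eta>0.\tag{2}$$
This is the condition that Pastur [Pas72] imposed on the entries of a Wigner matrix, applied here to the Gram matrix. In our regime it is strictly weaker than concentration of quadratic forms.

Equation (1) has no optimal value to which a comparison inequality could be applied. Its solution map is only Lipschitz, so removing one sample can change its Jacobian completely. We add a small Gaussian field and show that removing a sample then amounts to a controlled change of measure. Stein's method reduces the problem to a linear deterministic equivalent for the Jacobian, conditional on the solution. Both steps rest on a pair of dual concentration estimates, governed by the fourth moments of the inner products $x_i^\top x_j$. A Gaussian coupling provides the stability of the fixed-point equations.

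Section 1 contains the statements, the comparison with earlier work, and examples. Section 2 treats the fixed-point equations and Section 3 the probabilistic estimates. Auxiliary results are proved in the appendix.

## Notation

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $|\cdot|_{\rm op}$ for the operator norm and $|\cdot|_*$ for the nuclear norm. The quadratic Wasserstein distance between the laws of $X$ and $X'$ is $W_2(X,X')$.

A set-valued operator $\mathcal A$ is *$\lambda$-strongly monotone* if $\langle a-a',\vartheta-\vartheta'\rangle\ge\lambda|\vartheta-\vartheta'|^2$ whenever $a\in\mathcal A(\vartheta)$ and $a'\in\mathcal A(\vartheta')$. It is *monotone* if this holds with $\lambda=0$. We use two standard facts [BC17]:

- Adding a continuous monotone map on $\mathbb R^p$ preserves maximal monotonicity.
- A maximal, $\lambda$-strongly monotone operator has an everywhere defined inverse $J$, and $\lambda|Jy-Jy'|^2\le\langle Jy-Jy',y-y'\rangle$.

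The Jacobians of such an inverse lie in the compact convex set
$$\mathcal R:=\{R\in\mathbb R^{p\times p}:\ \lambda|Rw|^2\le w^\top Rw\ \text{ for all }w\}.$$

## 1. Main results and examples

Throughout, $\mathcal A$ is deterministic, maximal and $\lambda$-strongly monotone, with $\lambda>0$. The pairs $(x_i,\psi_i)$ are independent. Each $x_i\in\mathbb R^{p\times k}$ has finite second moments, and $\Sigma_i:=\mathbb E[x_ix_i^\top]$. Each $\psi_i:\mathbb R^k\to\mathbb R^k$ is a random continuous monotone map, which may depend on $x_i$ in any way. Except in Corollary 1.4, we assume $|\psi_i|\le L$.

### 1.1 Deterministic results

For $R\in\mathcal R$, let $T_i^R(\vartheta)$ be the unique solution $g$ of
$$g=T_i(\vartheta-Rg).$$
This is a $k$-dimensional equation, which involves $R$ only through $x_i^\top Rx_i/n$. Put $\Psi^R(\vartheta):=\sum_i\mathbb E[T_i^R(\vartheta)]$. Given $\Gamma\succeq0$, take $\tilde Y\sim\mathcal N(0,\Gamma)$ independent of the samples, and set
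$$\tilde\theta:=(\mathcal A+\Psi^R)^{-1}(\tilde Y),\qquad \tilde g_i:=T_i^R(\tilde\theta).$$
The fixed-point system is
$$\Gamma=\sum_{i=1}^n\mathbb E[\tilde g_i\tilde g_i^\top],\qquad R\,\Gamma=\mathbb E[\tilde\theta\,\tilde Y^\top].\tag{3}$$
When $\Gamma$ is invertible, the second equation says that $R$ is the mean Jacobian of $\tilde Y\mapsto\tilde\theta$.

**Theorem 1.1.** *For all $p,n,k$, system (3) has a solution with $R\in\mathcal R$ and $\Gamma\succeq0$. All such solutions give the same law of $\tilde\theta$.*

### 1.2 Probabilistic results

Fix $K\ge1$ and assume
$$p\le Kn,\qquad \max_i|\Sigma_i|_{\rm op}\le K.\tag{4}$$
For $\rho\ge1$, put $\bar x_i:=x_i\mathbf 1_{\{|x_i|\le\rho\sqrt n\}}$ and
$$\tau_\rho:=\frac1{n^2}\sum_i\mathbb E|x_i-\bar x_i|^2,\qquad \delta_\rho:=\frac1n+\frac1n\sum_{i\ne j}\mathbb E\Big|\frac{\bar x_i^\top\bar x_j}{n}\Big|^4.$$

**Theorem 1.2 (Finite-dimensional comparison).** *Assume (4) and $\delta_\rho<1$. Then*
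$$W_2(\hat\theta,\tilde\theta)^2\le\frac{L^2}{\lambda^2}\Big(\frac{C}{\log(1/\delta_\rho)}+C_0\,\tau_\rho\Big),$$
*where $C_0$ depends only on $(k,K)$, and $C$ only on $(k,K,\rho)$.*

Since $\Gamma\preceq(KL^2/n)I$, the Gaussian Poincaré inequality gives, for every 1-Lipschitz $\phi$,
$$\|\phi(\hat\theta)-\mathbb E\phi(\tilde\theta)\|_{L^2}\le W_2(\hat\theta,\tilde\theta)+\frac L\lambda\sqrt{K/n}.$$
Thus Theorem 1.2 gives a deterministic equivalent for every Lipschitz observable.

**Theorem 1.3 (Lindeberg criterion).** *Let $n\to\infty$ with $k,K,\lambda,L$ fixed and positive. Assume (4) and*
$$\lim_{\rho\to\infty}\limsup_{n\to\infty}\tau_\rho=0.\tag{5}$$
*The following are equivalent.*

1. *Condition (2) holds.*
2. *$W_2(\hat\theta,\tilde\theta)\to0$ for every sequence of operators $\mathcal A$ and responses $\psi_i$ as above.*
3. *Let $\sigma_i$ be uniform signs, independent of each other and of the data. For each column index $a\le k$, the vector $n^{-1/2}\sum_i\sigma_ix_ie_a$ is at $W_2$-distance $o(\sqrt n)$ from the centered Gaussian vector with the same covariance.*

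For $k=1$ and symmetric $x_i$, the equivalence of 1 and 3 is a Lindeberg–Feller theorem in proportional dimension.

**Corollary 1.4 (Unbounded responses).** *Let $p\le Kn$. Suppose that each $\psi_i$ is $\mu$-strongly monotone and $\beta$-Lipschitz, instead of bounded. With $\theta_0:=\mathcal A^{-1}(0)$, assume*
$$\mathbb E|\psi_i(x_i^\top\theta_0)|^4\le K,\qquad\sup_{|w|=1}\mathbb E|x_i^\top w|^4\le K.$$
*Then Theorem 1.1 remains true. Moreover, $W_2(\hat\theta,\tilde\theta)\to0$ as $n\to\infty$ with $k,K,\lambda,\mu,\beta>0$ fixed.*

### 1.3 Comparisons and examples

#### 1.3.1 Comparison with earlier results

For linear resolvents, [Lou] gives polynomial rates and allows more general aspect ratios. Ma and Misiakiewicz [MM26] prove local laws under optimal concentration of quadratic forms. Our logarithmic rate does not improve these estimates.

For convex minimization with Gaussian data, systems of the type (3) are well known [TAH18, CMW23]. El Karoui [EK18] treated elliptical-type data with a ridge penalty by a leave-one-out method, which we also use. The universality theorems of [HL23, MS22] rest on asymptotic normality of one-dimensional projections. This can fail, and [WHLFM25] gives a corrected model for random features in the quadratic scaling. In (3), such effects are retained because $\Psi^R$ is an expectation under the true laws.

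For general concentrated data, Yaakoubi, Louart, Tiomoko and Liao [YLTL26] derive equations for smooth convex problems by a heuristic extension of the Gaussian min–max theorem. A surrogate for non-Gaussian data with general convex penalties is the subject of Zhang, Louart, Tiomoko and Liao [ZLTL26], which appears to be the closest work. We have not compared its hypotheses with ours, and we claim no priority for the form of (3) in the convex case. To our knowledge, neither the necessary and sufficient condition nor the equivalent for general monotone operators has appeared before.

For isotropic summands with $|x_i|^2\asymp p$, the Wasserstein bounds of Zhai [Zha18] and Bonis [Bon20] have order at least $p/\sqrt n$. They do not give statement 3 of Theorem 1.3 when $p\asymp n$. The bound of [CFP19] does, but it assumes a Poincaré inequality.

#### 1.3.2 Selected illustrations

**Proposition 1.5.** *Under (4), each of the following implies both (2) and (5).*

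*(a) The variables $|x_i^\top w|^2$ are uniformly integrable over $n$, $i$ and $|w|=1$.*

*(b) $k=1$ and $M:=\max_i\sup_{|A|_{\rm op}\le1}\mathbb E|x_i^\top Ax_i-\operatorname{Tr}(\Sigma_iA)|=o(n)$.*

The quantity $M$ is the first-moment operator modulus of [Lou], restricted to real tests. Part (a) covers the radial mixture in that paper, whose quadratic forms do not concentrate. On the other hand, (2) fails when $p\asymp n$ and each $x_i$ is a uniformly chosen column of one Hadamard matrix.

**Example 1.6 (Linear resolvents).** Let $Z$ be a complex matrix whose numerical range is separated from $[0,\infty)$. By [Lou], there is a unit complex number $\kappa$ with $\Re\kappa>0$ and $\Re(-\kappa Z)\succ0$. Identify $\mathbb C$ with $\mathbb R^2$, and take $\psi_i(u)=\kappa u$ and $\mathcal A(\theta)=-\kappa(Z\theta+h)$. Then $\hat\theta=(\frac1n\sum_ix_ix_i^\top-Z)^{-1}h$. For $R=\bar\kappa\tilde G$, the mean-Jacobian equation reads
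$$\tilde G=\Big(\frac1n\sum_i\mathbb E\frac{x_ix_i^\top}{1+x_i^\top\tilde Gx_i/n}-Z\Big)^{-1}.$$
Replacing $x_i^\top\tilde Gx_i$ by its mean gives the equation of [Lou].

**Example 1.7 (Nonlinear problems).** Taking $\mathcal A=\partial f$ and $\psi_i=\nabla\ell_i$ covers differentiable convex Lipschitz losses with $k$ outputs. The strongly convex penalty $f$ is arbitrary and may include constraints.

A convex–concave payoff $\frac1n\sum_i\ell_i(z_i^\top\alpha,w_i^\top\gamma)$ corresponds to $x_i=\operatorname{Diag}(z_i,w_i)$ and $\psi_i=(\partial_1\ell_i,-\partial_2\ell_i)$. Regularization by any 1-Lipschitz denoiser $\mathsf D$ corresponds to $\mathcal A=(1+\lambda)I-\mathsf D$. These last two equations are in general not gradient equations.

## 2. The deterministic equivalent

### 2.1 Normalization and existence

Multiply $\theta$ by $\lambda\sqrt n/L$ and equation (1) by $\sqrt n/L$. Then translate $\theta$, absorbing the shift in the $\psi_i$. These operations transform (3) accordingly. In all proofs we may therefore assume
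$$\lambda=L=1,\qquad0\in\mathcal A(0),\qquad T_i(\vartheta)=\xi_i\psi_i(\xi_i^\top\vartheta),\qquad\xi_i:=x_i/\sqrt n.$$
In these units, Theorem 1.2 is a bound on $W_2^2/n$.

*Proof of Theorem 1.1: existence.* The equation $g=T_i(\vartheta-Rg)$ has a solution by Brouwer's theorem. If $g,g'$ are solutions at $\vartheta,\vartheta'$, monotonicity gives
$$\langle g-g',\vartheta-\vartheta'\rangle\ge\langle g-g',R(g-g')\rangle\ge|R(g-g')|^2.$$
For $\vartheta=\vartheta'$ this yields $Rg=Rg'$, hence $g=g'$. So $T_i^R$ is well defined and monotone. By uniqueness and boundedness, it is jointly continuous in $(R,\vartheta)$. The same is true of $\Psi^R$.

The inverse $\tilde J^R:=(\mathcal A+\Psi^R)^{-1}$ satisfies
$$|\tilde J^{R'}(y')-\tilde J^R(y)|\le|y'-y|+|(\Psi^{R'}-\Psi^R)(\tilde J^R(y))|.$$
Temporarily let $\tilde Y=(\Gamma+tI)^{1/2}Z$, with $Z$ standard Gaussian. By dominated convergence, the right sides of (3) are continuous in $(R,\Gamma,t)$ for $t\ge0$.

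For $t>0$, Gaussian integration by parts gives $\mathbb E[\tilde\theta\tilde Y^\top](\Gamma+tI)^{-1}=\mathbb E\nabla\tilde J^R(\tilde Y)\in\mathcal R$. Hence
$$(R,\Gamma)\mapsto\Big(\mathbb E[\tilde\theta\tilde Y^\top](\Gamma+tI)^{-1},\ \sum_i\mathbb E[\tilde g_i\tilde g_i^\top]\Big)$$
maps $\mathcal R\times\{0\preceq\Gamma\preceq\frac1n\sum_i\Sigma_i\}$ continuously into itself. It has a fixed point, and any limit of fixed points as $t\downarrow0$ solves (3). ∎

### 2.2 Coupling and uniqueness

**Lemma 2.1 (Gaussian coupling).** *Let $(R,\Gamma)$ solve (3), let $B\in\mathcal R$, and let $t\ge0$. Let $\theta$ be a square-integrable random vector. Let $g_i'$ be a square-integrable function of $\theta$ and of an independent copy of the $i$-th sample, and put $\Gamma':=\sum_i\mathbb E[g_i'g_i'^\top]$. Suppose that $Y_*\sim\mathcal N(0,\Gamma'+tI)$ is defined jointly with $\theta$, and set $E:=\mathbb E[(\theta-BY_*)Y_*^\top]$.*

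*Then $\tilde Y$ can be coupled with $(\theta,Y_*)$ so that*
$$\mathbb E\Big\langle Y_*-\tilde Y-\sum_i(g_i'-\tilde g_i),\,\theta-\tilde\theta\Big\rangle\le tp+\Big(1+\sqrt{|\Gamma|_{\rm op}/t}\Big)|E|_*-\sum_i\mathbb E\Delta_i.$$
*Here $g_i'$ and $\tilde g_i$ use the same copy of the sample, independent of $(\theta,Y_*,\tilde Y)$, and*
$$\Delta_i:=\langle g_i'-\tilde g_i,\ (\theta-Bg_i')-(\tilde\theta-R\tilde g_i)\rangle.$$
*If $t=0$, we require $E=0$ and omit the term containing it.*

*Proof.* Put $Q(a,\tilde a):=\langle a-\tilde a,Ba-R\tilde a\rangle$. Among the positive semidefinite $2p\times2p$ matrices with diagonal blocks $\Gamma',\Gamma$, choose the covariance of a centered Gaussian pair $(Y_0,\tilde Y)$ that minimizes $\mathbb EQ(Y_0,\tilde Y)$.

Give $(Y_*,\tilde Y)$ the law of $(Y_0+\sqrt tZ,\tilde Y)$, with $Z$ an independent standard Gaussian vector. Make $\tilde Y$ conditionally independent of $\theta$ given $Y_*$. The sum of the second-moment matrices of the pairs $(g_i',\tilde g_i)$ is a competitor in the minimization. Therefore
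$$\mathbb EQ(Y_*,\tilde Y)\le tp+\sum_i\mathbb EQ(g_i',\tilde g_i).$$

Now write $\theta-\tilde\theta=(BY_*-R\tilde Y)+(\theta-BY_*)-(\tilde\theta-R\tilde Y)$, and take the expected inner product with $Y_*-\tilde Y$. The first term gives $\mathbb EQ(Y_*,\tilde Y)$. The last gives zero, by (3) and because $\mathbb E[Y_*\mid\tilde Y]$ is linear in $\tilde Y$. For the middle term, $\mathbb E[\tilde Y\mid Y_*]=\Pi Y_*$ with $t\,\Pi\Pi^\top\preceq\Gamma$, so it contributes at most $|I-\Pi|_{\rm op}|E|_*$.

The result follows from $\langle g_i'-\tilde g_i,\theta-\tilde\theta\rangle=\Delta_i+Q(g_i',\tilde g_i)$. ∎

*Proof of Theorem 1.1: uniqueness.* Apply Lemma 2.1 with $t=0$, taking $(B,\theta,Y_*,g_i')$ from a second solution. Then $E=0$, and $\Delta_i\ge0$ by monotonicity of $T_i$. After integrating out the samples, strong monotonicity of $\mathcal A$ bounds the left side below by $\mathbb E|\theta-\tilde\theta|^2$. Hence $\theta=\tilde\theta$ almost surely. ∎

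## 3. Probabilistic estimates

Fix $t\in(0,1]$, and write $\delta=\delta_\rho<1$ and $\tau=\tau_\rho$. The constants $C,c>0$ depend only on $(k,K,\rho)$, and $C_0$ depends only on $(k,K)$. We let
$$\Lambda\ \text{ denote any bound of the form }e^{C/t},\qquad\varepsilon\ \text{ any bound of the form }e^{C/t}\delta^c.$$
Both may change from line to line. Note that $1/n\le\delta$. For families indexed by $i$, we write $X_i\approx X_i'$ when $\frac1n\sum_i\mathbb E|X_i-X_i'|^2\le\varepsilon$.

Write $\omega_i=(i,\xi_i,\psi_i)$, and let $\omega_i'$ be an independent copy. Let $\omega$ be a copy with a uniformly random index; its components are denoted by $\xi,\psi$. By (4), for $X$ independent of $\xi$ and for any random $v$,
$$\mathbb E|\xi^\top X|^2\le\frac Kn\mathbb E|X|^2,\qquad|\mathbb E[\xi v]|^2\le\frac Kn\mathbb E|v|^2.\tag{6}$$
The same bounds hold for each fixed index.

### 3.1 Regularization

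The operator $\mathcal M:=\mathcal A-I$ is maximal monotone. Its Yosida approximation $\mathcal M_t$ is monotone and $1/t$-Lipschitz, and $m':=\mathcal M_t(\vartheta')$ belongs to $\mathcal M(\vartheta'-tm')$. Hence $\langle m-m',\vartheta-\vartheta'\rangle\ge-t|m|^2/4$ for $m\in\mathcal M(\vartheta)$.

Convolve $\mathcal M_t$ with a smooth probability density supported in the ball of radius $t$. This changes its values by at most $1$. Let $\mathcal A_t$ be the identity plus the resulting map. It is smooth, 1-strongly monotone and $2/t$-Lipschitz, with $|\mathcal A_t(0)|\le1$. For $a\in\mathcal A(\vartheta)$ we have $|a-\vartheta|\le|a|$, because $0\in\mathcal A(0)$. Therefore
$$\langle a-\mathcal A_t(\vartheta'),\vartheta-\vartheta'\rangle\ge\tfrac34|\vartheta-\vartheta'|^2-\tfrac t4|a|^2-1.\tag{7}$$

Until the end of Section 3.5, the original samples are denoted by $\xi_i^\circ,\psi_i^\circ$. We put $\xi_i:=\xi_i^\circ\mathbf 1_{\{|\xi_i^\circ|\le\rho\}}$, and let $\psi_i$ be the mollification of $\psi_i^\circ$ at radius $t$. Then $\psi_i$ is monotone, $|\psi_i|\le1$, and its first three derivatives are bounded by $\Lambda$. Moreover,
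$$\langle\psi_i^\circ(u)-\psi_i(u'),u-u'\rangle\ge-2t.\tag{8}$$
The maps $T_i$ and $T_i^B$ now refer to the regularized samples, while $\hat\theta,\tilde\theta,\tilde g_i$ keep their original meaning.

Let $b\sim\mathcal N(0,tI)$ be independent of the samples, and define
$$J:=\Big(\mathcal A_t+\sum_jT_j\Big)^{-1},\qquad J_i:=\Big(\mathcal A_t+\sum_{j\ne i}T_j\Big)^{-1},\qquad\theta:=J(b),\qquad\theta_i:=J_i(b),$$
$$g_i:=T_i(\theta),\qquad y_i:=b-g_i,\qquad N_i:=\nabla J_i(y_i),\qquad B:=\mathbb E\nabla J(b)\in\mathcal R.$$
The maps $J$ and $J_i$ are smooth 1-Lipschitz diffeomorphisms. We have $\theta=J_i(y_i)$, so $|\theta-\theta_i|\le\rho$.

**Lemma 3.1.** *We have $\mathbb E|\sum_ig_i|^2+\mathbb E|\theta|^2\le C_0n$ and $\mathbb E|\hat\theta-\theta|^2\le C_0(nt+n\tau+1)$.*

*Proof.* The first bound follows from Lemma A.1 and $|\theta|\le|b|+|\sum_ig_i|+1$.

Put $\hat g_i:=\xi_i^\circ\psi_i^\circ(\xi_i^{\circ\top}\hat\theta)$. By (7) and (8),
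$$\tfrac34|\hat\theta-\theta|^2\le1+\tfrac t4\Big|\sum_i\hat g_i\Big|^2+2nt+\Big(|b|+\Big|\sum_{i:|\xi_i^\circ|>\rho}\hat g_i\Big|\Big)|\hat\theta-\theta|.$$
By Lemma A.1, the two sums have second moments at most $C_0n$ and $C_0n\tau$. For the second sum we use Cauchy–Schwarz and $\sum_i\mathbb P(|\xi_i^\circ|>\rho)\le n\tau$. The claim follows. ∎

We next record a bound on $k\times k$ matrices. Let $D$ be a monotone matrix, and let $\chi=\xi^\top N\xi$ with $N\in\mathcal R$. Then $|\chi w|^2\le\rho^2w^\top\chi w$. If $u+\chi Du=a$, it follows that
$$|u-a|^2\le\rho^2\langle Du,a-u\rangle\le\rho^2\langle Da,a-u\rangle.$$
Consequently $I+\chi D$ is invertible, and
$$|(I+\chi D)^{-1}|_{\rm op}\le1+\rho^2|D|_{\rm op}.\tag{9}$$
Set $H(D,\chi):=D(I+\chi D)^{-1}$. On such pairs with $|D|\le\Lambda$, this map is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

For a sample $\omega$, put $\chi_\omega:=\xi^\top B\xi$. By (9) and Hadamard's inverse function theorem, $u\mapsto u+\chi_\omega\psi(u)$ has a global inverse $\mathsf u_\omega$, whose first two derivatives are bounded by $\Lambda$. We have
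$$T^B(\vartheta)=\xi\,\psi(\mathsf u_\omega(\xi^\top\vartheta)),\qquad\nabla T^B(\vartheta)=\xi\,H\big(\nabla\psi(\mathsf u_\omega(\xi^\top\vartheta)),\chi_\omega\big)\,\xi^\top.\tag{10}$$
By (6), $\Psi:=\sum_i\mathbb ET_i^B$ is $\Lambda$-Lipschitz and $|\Psi|\le\sqrt{Kn}$.

Finally, put $S_i:=\xi_iH\big(\nabla\psi_i(\xi_i^\top\theta),\xi_i^\top N_i\xi_i\big)\xi_i^\top$. Since $\nabla J(b)=(N_i^{-1}+\nabla T_i(\theta))^{-1}$, Woodbury's identity gives
$$\nabla T_i(\theta)\nabla J(b)=S_iN_i,\qquad|N_i-\nabla J(b)|\le2\sqrt k.\tag{11}$$
The second bound holds because the difference has rank at most $k$.

### 3.2 Change of measure

We write $\mathbb E_b$ for integration over $b$ alone.

**Lemma 3.2.** *Conditionally on the samples, the density of $y_i$ with respect to the law of $b$ is*
$$\pi_i(y,\omega_i)=\exp\Big(-\frac{y^\top\xi_i\psi_i(a)}t-\frac{|\xi_i\psi_i(a)|^2}{2t}\Big)\det\big(I+\xi_i^\top\nabla J_i(y)\xi_i\,\nabla\psi_i(a)\big),\qquad a=\xi_i^\top J_i(y).$$
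*It satisfies $\mathbb E_b[1/\pi_i(b,\omega_i)]\le\Lambda$. For $r\in[0,1]$ and any function $h\ge0$, possibly depending on the samples,*
$$\mathbb E_bh(b-rg_i)\le\Lambda\,(\mathbb E_bh(b)^2)^{1/2},\qquad\mathbb E_bh(b)\le\Lambda\,(\mathbb E_bh(y_i)^2)^{1/2}.\tag{12}$$

*Proof.* The map $\Theta_r:=I+rT_i\circ J_i=(J_i^{-1}+rT_i)\circ J_i$ is a diffeomorphism. Its Jacobian determinant is $\det(I+r\,\xi_i^\top\nabla J_i\,\xi_i\nabla\psi_i)$. By (9) and continuity in $r$, this lies in $[\Lambda^{-1},\Lambda]$.

Since $b=\Theta_1(y_i)$, the change of variables formula gives $\pi_i$. Since $b-rg_i=\Theta_{1-r}\circ\Theta_1^{-1}(b)$, the relative density of $b-rg_i$ at $y$ lies between $\Lambda^{-1}e^{-|\xi_i^\top y|/t}$ and $\Lambda e^{|\xi_i^\top y|/t}$. Every fixed moment of $e^{|\xi_i^\top b|/t}$ is at most $\Lambda$. The remaining assertions follow by Cauchy–Schwarz. ∎

**Lemma 3.3.** *Let $\phi(\vartheta,y)$ be deterministic and $C^1$. Suppose that, for a function $m$ and a matrix $U$,*
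$$|\nabla_\vartheta\phi(\vartheta,y)|\le m(y),\qquad|\nabla_\vartheta\phi(\vartheta,y+d)-\nabla_\vartheta\phi(\vartheta,y)|\le|Ud|.$$
*Then $\operatorname{Var}(\mathbb E_b\phi(\theta,b))\le\Lambda(\mathbb Em(b)^2+|U|^2)$.*

*Proof.* Differentiating along $r\mapsto J_j(b-rg_j)$ gives $|\phi(\theta,b)-\phi(\theta_j,b)|\le\int_0^1h_j(b-rg_j)\,dr$, where
$$h_j(y):=\big|\xi_j^\top\nabla J_j(y)^\top\nabla_\vartheta\phi(J_j(y),y)\big|+\rho|U\xi_j|.$$
By the Efron–Stein inequality and (12), the variance is at most $\Lambda\sum_j\mathbb Eh_j(b)^2$. Since $\xi_j$ is independent of $(J_j,b)$, (6) bounds each summand by $C(\mathbb Em(b)^2+|U|^2)/n$. ∎

### 3.3 Two concentration estimates

A *test field* is a deterministic, $C^1$, 1-Lipschitz map $\Phi:\mathbb R^p\to\mathbb R^p$ with $|\Phi(0)|\le\sqrt n$. Put $M_\Phi:=\mathbb E\nabla(\Phi\circ J)(b)$. For the identity field, $M_\Phi=B$.

**Proposition 3.4.**

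*(a) For every test field, $\mathbb E\big|\xi^\top(\nabla(\Phi\circ J)(b)-M_\Phi)\xi\big|^2\le\Lambda\sqrt\delta$.*

*(b) Let $f(\omega;a,z)\in\mathbb R^{k\times k}$ be bounded by $h$, together with its first two derivatives in $(a,z)$. Put $F_\omega:=f(\omega;\xi^\top\theta,\xi^\top b)$ and $X:=\mathbb E_\omega[\xi F_\omega\xi^\top]$. Then*
$$\mathbb E|X-\mathbb EX|^2\le\frac{\Lambda h^2\sqrt\delta}{n}.$$
*Moreover, for each $i$, every entry of $\mathbb E_{\omega_i'}F_{\omega_i'}$ has variance at most $\Lambda h^2/n$.*

*Proof.* Define $\mathcal Q:\mathbb R^{p\times p}\to L^2(\omega;\mathbb R^{k\times k})$ by $\mathcal QA:=\xi^\top A\xi$. Then $\mathcal Q^*F=\mathbb E_\omega[\xi F_\omega\xi^\top]$ and $\mathcal Q^*\mathcal Q=\mathbb E[\xi\xi^\top\otimes\xi\xi^\top]$. Hence
$$|\mathcal Q\mathcal Q^*|^2=|\mathcal Q^*\mathcal Q|^2=\frac1{n^2}\sum_{i,j}\mathbb E|\xi_i^\top\xi_j'|^4\le\frac{C\delta}n,$$
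since each term with $i=j$ is at most $C/n$.

Consider a centered random element with covariance operator $\mathcal C$. By Cauchy–Schwarz and $|\mathcal C|^2\le|\mathcal C|_{\rm op}\operatorname{Tr}\mathcal C$, its image under $\mathcal Q$ or $\mathcal Q^*$ has second moment at most
$$\big(C\delta\,|\mathcal C|_{\rm op}\operatorname{Tr}\mathcal C/n\big)^{1/2}.\tag{13}$$

For (a), take the element $\nabla(\Phi\circ J)(b)-M_\Phi$. Its covariance has trace at most $p$. Fix $A$ with $|A|=1$. By Lemma A.2, the variance of $\operatorname{Tr}(A\nabla(\Phi\circ J)(b))$ given the samples is at most $12$. Its conditional mean is $\mathbb E_b\langle b,A\Phi(\theta)\rangle/t$. Lemma 3.3, with $m(y)=|A^\top y|/t$ and $U=A^\top/t$, bounds the variance of this mean by $\Lambda$. Thus $|\mathcal C|_{\rm op}\le\Lambda$, and (13) proves (a).

For (b), take the element $F-\mathbb EF$ of $L^2(\omega;\mathbb R^{k\times k})$. Its covariance has trace at most $h^2$. For a unit vector $\gamma$ in this space, put
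$$\phi(\vartheta,y):=\mathbb E_\omega\langle\gamma_\omega,f(\omega;\xi^\top\vartheta,\xi^\top y)\rangle.$$
By (6), $|\nabla\phi|\le Ch/\sqrt n$. Also by (6), the second hypothesis of Lemma 3.3 holds with $U^\top U=Ch^2n^{-1}\mathbb E[|\gamma_\omega|^2\xi\xi^\top]$, so that $|U|^2\le Ch^2/n$. The Gaussian Poincaré inequality and Lemma 3.3 give $\operatorname{Var}\phi(\theta,b)\le\Lambda h^2/n$. Thus $|\mathcal C|_{\rm op}\le\Lambda h^2/n$, and (13) applies.

The same variance computation, with a fixed index and constant $\gamma$, proves the last assertion. ∎

### 3.4 Leave-one-out identities

**Lemma 3.5.** *For every test field,*
$$\xi_i^\top\Phi(\theta)\approx\xi_i^\top\Phi(\theta_i)-\xi_i^\top M_\Phi g_i.\tag{14}$$
*Moreover,*
$$\xi_i^\top N_i\xi_i\approx\chi_{\omega_i},\qquad\xi_i'^\top N_i\xi_i'\approx\chi_{\omega_i'},\qquad\xi_i^\top\theta\approx\mathsf u_{\omega_i}(\xi_i^\top\theta_i).\tag{15}$$

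*Proof.* Put $h_i(y,\xi):=|\xi^\top(\nabla(\Phi\circ J_i)(y)-M_\Phi)\xi|^2$, which is bounded by $C$. Proposition 3.4(a), (11) and (6) give
$$\frac1n\sum_i\mathbb Eh_i(y_i,\xi_i')\le\varepsilon.$$
The second inequality in (12), with Jensen's inequality, gives the same bound for $h_i(b,\xi_i')$. This variable has the law of $h_i(b,\xi_i)$. The first inequality in (12) then gives the bound for $h_i(b-rg_i,\xi_i)$, uniformly in $r\in[0,1]$.

Now (14) follows from
$$\Phi(\theta)-\Phi(\theta_i)=-\int_0^1\nabla(\Phi\circ J_i)(b-rg_i)\,g_i\,dr.$$
For the identity field, the bounds just proved contain the first two relations in (15). In that case (14) says that $\xi_i^\top\theta+\chi_{\omega_i}\psi_i(\xi_i^\top\theta)\approx\xi_i^\top\theta_i$. Applying the $\Lambda$-Lipschitz map $\mathsf u_{\omega_i}$ gives the third relation. ∎

Let $g_i'$ be the value of $T_i^B(\theta)$ computed with the copy $\omega_i'$. Define the effective field and its predicted covariance by
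$$Y:=\mathcal A_t(\theta)+\Psi(\theta)=b-\sum_ig_i+\Psi(\theta),\qquad V:=tI+\sum_i\mathbb E[g_i'g_i'^\top].$$
Then $\mathbb E|Y|^2\le Cn$ and $tI\preceq V\preceq(K+1)I$.

**Proposition 3.6.** *For every test field, $|\mathbb E\langle Y,\Phi(\theta)\rangle-\operatorname{Tr}(VM_\Phi)|\le n\varepsilon$.*

*Proof.* Integration by parts gives $\mathbb E\langle b,\Phi(\theta)\rangle=t\operatorname{Tr}M_\Phi$.

Next, $\langle g_i,\Phi(\theta)\rangle=\langle\psi_i(\xi_i^\top\theta),\xi_i^\top\Phi(\theta)\rangle$, and $\mathbb E|\xi_i^\top\Phi(\theta_i)|^2\le C$ by (6) and Lemma 3.1. By (14), (15) and (10), up to an error $n\varepsilon$,
$$\sum_i\mathbb E\langle g_i,\Phi(\theta)\rangle=\sum_i\mathbb E\big\langle T_i^B(\theta_i),\ \Phi(\theta_i)-M_\Phi T_i^B(\theta_i)\big\rangle.$$
On the right, $\theta_i$ is independent of $\omega_i$, so $\omega_i$ may be replaced by $\omega_i'$. By (6) and $|\theta-\theta_i|\le\rho$, replacing $\theta_i$ by $\theta$ then changes each term by at most $\Lambda/\sqrt n$. The resulting sum is
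$$\mathbb E\langle\Psi(\theta),\Phi(\theta)\rangle-\operatorname{Tr}((V-tI)M_\Phi).$$
Substitution in the second expression for $Y$ proves the claim. ∎

To obtain Stein's identity for $Y$, we need $\nabla_bY=(\nabla\mathcal A_t+\nabla\Psi)(\theta)\,\nabla J(b)$ to act like the identity. This is a deterministic equivalent for the linear resolvent $\nabla J(b)$, against tests that depend on the solution.

**Proposition 3.7 (Conditional linear equivalent).** *For every measurable $P:\mathbb R^p\to\mathbb R^{p\times p}$ with $|P|_{\rm op}\le1$,*
$$\big|\mathbb E\operatorname{Tr}\big(P(\theta)(\nabla_bY-I)\big)\big|\le n\varepsilon.$$

*Proof.* Put $A:=\nabla J(b)P(\theta)$ and $\bar A:=\mathbb EA$. By (11), the expectation equals $E_1+E_2-E_3$, where
$$E_1:=\mathbb E\operatorname{Tr}\big((A-\bar A)\nabla\Psi(\theta)\big),\qquad E_2:=\mathbb E\operatorname{Tr}\Big(\bar A\Big(\nabla\Psi(\theta)-\sum_iS_i\Big)\Big),$$
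$$E_3:=\sum_i\mathbb E\operatorname{Tr}\big((N_iP(\theta)-\bar A)S_i\big).$$

*Bound on $E_1$.* By (10), $\nabla\Psi(\theta)/n$ is a matrix $X$ as in Proposition 3.4(b), with $h=\Lambda$. Since $A-\bar A$ is centered and $|A-\bar A|\le2\sqrt p$, we get $|E_1|\le n\varepsilon$.

*Bound on $E_2$.* By (15) and (10), $\operatorname{Tr}(\bar AS_i)\approx\operatorname{Tr}(\bar A\nabla T_i^B(\theta_i))$. As in the preceding proof, replace $\omega_i$ by $\omega_i'$ and then $\theta_i$ by $\theta$. This gives $|E_2|\le n\varepsilon$.

*Bound on $E_3$.* Given the samples other than the $i$-th, the $i$-th trace is a function $q_i(y_i,\omega_i)$, bounded by $\Lambda$. Indeed, $\theta=J_i(y_i)$ and $N_i=\nabla J_i(y_i)$. Put $\bar\pi_i:=\mathbb E_{\omega_i'}\pi_i(y_i,\omega_i')$. Lemma 3.2 gives the exchange identity
$$\mathbb E[q_i(y_i,\omega_i)\,\bar\pi_i]=\mathbb E[q_i(y_i,\omega_i')\,\pi_i(y_i,\omega_i')].\tag{16}$$
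To see this, write both sides as integrals against $\pi_i(b,\omega_i)\pi_i(b,\omega_i')$ and swap the two samples.

We now approximate the density by a function to which Proposition 3.4(b) applies. Let $\zeta:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on the unit ball and zero outside the ball of radius $2$. Set $\ell:=1+\frac t{16}\log(1/\delta)$ and
$$f_0(\omega;a,z):=\zeta(z/\ell)\exp\Big(-\frac{z^\top\psi(a)}t-\frac{|\xi\psi(a)|^2}{2t}\Big)\det(I+\chi_\omega\nabla\psi(a)),$$
$$f_1:=f_0\,H(\nabla\psi(a),\chi_\omega).$$
These functions and their first two derivatives are bounded by $h=\Lambda e^{2\ell/t}\le\Lambda\delta^{-1/8}$. Let $F_{0,i}$ and $F_{1,i}$ be their values at $(\omega_i';\xi_i'^\top\theta,\xi_i'^\top b)$. We claim that
$$\pi_i(y_i,\omega_i')\approx F_{0,i},\qquad\pi_i(y_i,\omega_i')\,H\big(\nabla\psi_i'(\xi_i'^\top\theta),\xi_i'^\top N_i\xi_i'\big)\approx F_{1,i}.\tag{17}$$
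Both differences are bounded by
$$\Lambda e^{|\xi_i'^\top b|/t}\Big(|\xi_i'^\top g_i|+|\xi_i'^\top(N_i-B)\xi_i'|+\mathbf 1_{\{|\xi_i'^\top b|>\ell\}}\Big).$$
The three terms in parentheses are bounded. They are $\approx0$ by (6), by (15), and by $\mathbb P(|\xi_i'^\top b|>\ell)\le\Lambda e^{-\ell/t}$, respectively. Hölder's inequality proves (17).

By (17) and the last assertion of Proposition 3.4(b), $\bar\pi_i\approx m_i$ for some constants $m_i$. Given the other samples, $\bar\pi_i$ is the relative density of $y_i$, evaluated at $y_i$. Hence $\mathbb E[1/\bar\pi_i]=1$. Jensen's inequality and Lemma 3.2 also give $\mathbb E[\bar\pi_i^{-2}]\le\Lambda$. It follows that
$$|1-m_i|=\big|\mathbb E[(\bar\pi_i-m_i)/\bar\pi_i]\big|\le\Lambda\|\bar\pi_i-m_i\|_{L^2},$$
so $\bar\pi_i\approx1$.

Up to $n\varepsilon$, therefore, $E_3$ is the sum of the right sides of (16). In these, replace $\xi_i'^\top N_iP(\theta)\xi_i'$ by $\xi_i'^\top A\xi_i'$, using (11), (6) and $\|\pi_i(y_i,\omega_i')\|_{L^2}\le\Lambda$. Then apply (17). Up to $n\varepsilon$, we obtain
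$$E_3=n\,\mathbb E\operatorname{Tr}((A-\bar A)X),\qquad X:=\mathbb E_\omega\big[\xi f_1(\omega;\xi^\top\theta,\xi^\top b)\xi^\top\big].$$
By Proposition 3.4(b), this is at most $n\Lambda h\delta^{1/4}\le n\varepsilon$ in absolute value. ∎

### 3.5 Proof of Theorem 1.2

Let $\Phi_0$ be a $C^1$, 1-Lipschitz field with $|\Phi_0(0)|\le C\sqrt n$. Then $\Phi:=\Phi_0\circ(\mathcal A_t+\Psi)$ is a test field after division by $\Lambda$, and $M_\Phi=\mathbb E[\nabla\Phi_0(Y)\nabla_bY]$. Apply Proposition 3.6, and then Proposition 3.7 with $P(\theta)=V\nabla\Phi_0(Y)/(K+1)$. We get
$$|\mathbb E\langle Y,\Phi_0(Y)\rangle-\mathbb E\operatorname{Tr}(V\nabla\Phi_0(Y))|\le n\varepsilon.$$
By Lemma A.3, there is $Y_*\sim\mathcal N(0,V)$ with $\mathbb E|Y-Y_*|^2\le n\varepsilon$.

Proposition 3.6 for linear fields gives $|\mathbb E[\theta Y^\top]-BV|_*\le n\varepsilon$. Since $\mathbb E|\theta|^2\le Cn$, we conclude that
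$$|\mathbb E[(\theta-BY_*)Y_*^\top]|_*\le n\varepsilon.$$

Apply Lemma 2.1, and put $d^2:=\mathbb E|\theta-\tilde\theta|^2$. If the copy $\xi_i^{\circ\prime}$ has norm at most $\rho$, then $\Delta_i\ge-2t$ by (8). Otherwise $g_i'=0$, and
$$\Delta_i\ge-|\xi_i^{\circ\prime\top}(\theta-\tilde\theta)|-|\xi_i^{\circ\prime}|^2.$$
By (6) and Cauchy–Schwarz,
$$-\sum_i\mathbb E\Delta_i\le2nt+\sqrt{Kn\tau}\,d+n\tau.$$

The vector $\tilde Y-\Psi^R(\tilde\theta)$ belongs to $\mathcal A(\tilde\theta)$ and has second moment at most $C_0n$. Also, $\mathcal A_t(\theta)=Y-\Psi(\theta)$. Thus (7) and Lemma 2.1 yield
$$\tfrac34d^2\le C_0n(t+\tau)+n\varepsilon+\big(\sqrt{Kn\tau}+\sqrt{n\varepsilon}\big)d.$$
Together with Lemma 3.1, this gives
$$\frac1nW_2(\hat\theta,\tilde\theta)^2\le C_0(t+\tau)+e^{C/t}\delta^c.$$
The choice $t=\min\{1,\,2C/(c\log(1/\delta))\}$ completes the proof. ∎

### 3.6 Proof of Theorem 1.3

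We return to the original samples. By (4), $\mathbb E|\xi_i^\top\xi_j|^2\le K^3/n$ for $i\ne j$. Splitting according to the sizes of the inner products and of the norms gives
$$\delta_\rho\le\frac1n+K^3\eta^2+\rho^4\mathcal L_n(\eta),\qquad\mathcal L_n(\eta)\le\frac{\delta_\rho}{\eta^2}+2K\tau_\rho.\tag{18}$$

*1 implies 2.* By (18), $\delta_\rho\to0$ for each $\rho$. Apply Theorem 1.2, and let $\rho\to\infty$ using (5).

*2 implies 3.* Take $\mathcal A=I$ and $\psi_i\equiv-\sigma_ie_a$. Then $\hat\theta=\sum_i\sigma_i\xi_ie_a$ and $\Psi^R=0$. So $\tilde\theta$ is the centered Gaussian vector with the covariance of $\hat\theta$.

*3 implies 1.* Let $S:=\sum_i\sigma_i\xi_ie_a$, and let $G$ be its Gaussian counterpart. Put $\varphi(u):=\cos u-1+u^2/2\ge0$. For $|w|\le\rho$, set
$$q(w):=\sum_i\mathbb E\langle\xi_ie_a,w\rangle^2\le K\rho^2,\qquad m(w):=\sum_i\mathbb E\varphi(\langle\xi_ie_a,w\rangle).$$
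Each summand is $O(1/n)$. Therefore
$$\mathbb E\cos\langle S,w\rangle=\prod_i\mathbb E\cos\langle\xi_ie_a,w\rangle=e^{-q(w)/2+m(w)}+O(1/n),$$
whereas $\mathbb E\cos\langle G,w\rangle=e^{-q(w)/2}$.

Take $w=\xi e_{a'}$, a column of an independent sample with uniform index. By (6),
$$\mathbb E\big[m(w)\mathbf 1_{\{|w|\le\rho\}}\big]\le e^{K\rho^2/2}\Big(\sqrt{K/n}\;W_2(S,G)+O(1/n)\Big)\longrightarrow0.$$
Also $\mathbb E[m(w)\mathbf 1_{\{|w|>\rho\}}]\le K\tau_\rho$. By (5), it follows that
$$\frac1n\sum_{i\ne j}\mathbb E\varphi(e_a^\top\xi_i^\top\xi_je_{a'})\to0\qquad\text{for all }a,a'\le k.$$
For $|u|>\eta/k$, the function $\varphi(u)$ is bounded below by a positive multiple of $u^2$. Applying this to the largest entry of $\xi_i^\top\xi_j$ proves (2). ∎

### 3.7 Proof of Corollary 1.4

Use the normalization of Section 2.1 with $L=1$ in the scale factors. Constants may now depend on $\lambda,\mu,\beta$. The hypotheses imply (4), and also (2) and (5) by Proposition 1.5(a). Moreover,
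$$\mathbb E|\psi_i(\xi_i^\top\vartheta)|^4\le C(1+|\vartheta|^4/n^2).\tag{19}$$

*Truncation.* For $\ell\ge1$, let $\psi^\ell:=(\psi^{-1}+\mathsf N_\ell)^{-1}$, where $\mathsf N_\ell$ is the normal cone of the ball of radius $\ell$. This map is Lipschitz, monotone and bounded by $\ell$. If $v=\psi^\ell(u)$, then $v=\psi(u-sv)$ for some $s\ge0$, and $s=0$ unless $|v|=\ell$. In particular,
$$\langle v,u\rangle\ge\langle v,u-sv\rangle\ge-|\psi(0)|^2/(4\mu).\tag{20}$$

Suppose that $\langle v,u-a\rangle\le0$, and put $d:=u-sv-a$. Then $s|v|\le|d|$ and
$$\mu|d|^2\le\langle v-\psi(a),d\rangle\le|\psi(a)||d|.$$
Hence $|v|\le C|\psi(a)|$ and $|\psi(u)-v|\le C|\psi(a)|\mathbf 1_{\{C|\psi(a)|\ge\ell\}}$. Strong monotonicity now gives
$$\langle\psi(u')-v,u'-u\rangle\ge-C|\psi(a)|^4/\ell^2\qquad\text{for all }u'.\tag{21}$$

The condition $\langle v,u-a\rangle\le0$ holds in the two cases we need:

- for the truncated equation (1), with $u=\xi_i^\top\hat\theta^\ell$ and $a=\xi_i^\top\hat\theta^\ell_{-i}$, where $\hat\theta_{-i}^\ell$ omits sample $i$;
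- for the truncated map $g=T_i^R(\vartheta)$, with $u=\xi_i^\top(\vartheta-Rg)$ and $a=\xi_i^\top\vartheta$.

In the second case the truncation is inactive for large $\ell$. So the untruncated $T_i^R$ exists. As in Section 2.1, it is unique, monotone and continuous. With or without truncation, it is bounded by $C|\xi_i||\psi_i(\xi_i^\top\vartheta)|$.

*Moment bounds.* By (20), $|\hat\theta^\ell_{-i}|^2\le C\sum_j|\psi_j(0)|^2$. Hence $\mathbb E|\hat\theta_{-i}^\ell|^4\le Cn^2$.

Let $(R_\ell,\Gamma_\ell)$ solve the truncated system. By (3) and (20),
$$\mathbb E|\tilde\theta^\ell|^2\le\mathbb E\Big\langle\tilde Y-\sum_i\tilde g_i,\tilde\theta^\ell\Big\rangle=-\sum_i\mathbb E\langle\tilde g_i,\tilde\theta^\ell-R_\ell\tilde g_i\rangle\le Cn.$$
Conditional Cauchy–Schwarz and (19) then give $|\Gamma_\ell|_{\rm op}\le C$. Since $\tilde\theta^\ell$ is a 1-Lipschitz function of $\tilde Y$, we get $|\tilde\theta^\ell|\le C\sqrt n+|\tilde Y|$. Thus $\mathbb E|\tilde\theta^\ell|^4\le Cn^2$.

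*Conclusion.* For fixed $n$, the pairs $(R_\ell,\Gamma_\ell)$ lie in a compact set. By the continuity estimate of Section 2.1 and dominated convergence, any limit point as $\ell\to\infty$ solves the untruncated system. The proof of uniqueness is unchanged.

Combine (19) and (21) with strong monotonicity of $\mathcal A$, and use Lemma 2.1 with $t=0$ for the equivalents. This gives
$$\mathbb E|\hat\theta-\hat\theta^\ell|^2+W_2(\tilde\theta,\tilde\theta^\ell)^2\le Cn/\ell^2.$$
For fixed $\ell$, Theorem 1.3 gives $W_2(\hat\theta^\ell,\tilde\theta^\ell)^2=o(n)$. Let $n\to\infty$, and then $\ell\to\infty$. ∎

## Appendix A. Auxiliary results

**Lemma A.1.** *For independent square-integrable $p\times k$ matrices $\xi_i$,*
$$\Big\|\sup_{|v_i|\le1}\Big|\sum_i\xi_iv_i\Big|\Big\|_{L^2}\le k\sum_i\sup_{|w|=1}\mathbb E|\xi_i^\top w|+4k\Big(\sum_i\mathbb E|\xi_i|^2\Big)^{1/2}.$$

*Proof.* The supremum is at most $\sum_{a\le k}\sup_{|w|=1}\sum_i|\langle\xi_ie_a,w\rangle|$. Center each inner sum. Symmetrization and the contraction principle [LT91, Theorem 4.12] bound the $L^2$ norm of the centered supremum by $4\|\sum_i\sigma_i\xi_ie_a\|_{L^2}$. ∎

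**Lemma A.2.** *Let $u:\mathbb R^p\to\mathbb R^p$ be $C^1$ and 1-Lipschitz, and let $b\sim\mathcal N(0,tI)$. Then $\operatorname{Var}\operatorname{Tr}(A\nabla u(b))\le12|A|^2$ for every matrix $A$.*

*Proof.* By scaling, take $t=1$. Put $w:=A(u-\mathbb Eu(b))$. The Poincaré inequality gives $\mathbb E|w|^2\le\mathbb E|\nabla w|^2\le|A|^2$. The second-order Stein identity (see [BeZ21]) states that
$$\mathbb E(\langle b,w\rangle-\operatorname{div}w)^2=\mathbb E|w|^2+\mathbb E\operatorname{Tr}((\nabla w)^2),$$
and the right side is at most $2|A|^2$. Also,
$$\operatorname{Var}\langle b,w\rangle\le\mathbb E|w+\nabla u^\top A^\top b|^2\le4|A|^2.$$
Since $\operatorname{div}w=\operatorname{Tr}(A\nabla u)$ and $(2+\sqrt2)^2\le12$, the claim follows. ∎

The next lemma combines Gaussian interpolation with an inequality between the Wasserstein and Zolotarev distances, due to Bołbotowski and Bouchitté [BB25]. We include a proof.

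**Lemma A.3.** *Let $Y$ be square integrable, and let $Y_*\sim\mathcal N(0,V)$ with $V\succ0$. Suppose that*
$$|\mathbb E\langle Y,\Phi(Y)\rangle-\mathbb E\operatorname{Tr}(V\nabla\Phi(Y))|\le s$$
*for every $C^1$, 1-Lipschitz field with $|\Phi(0)|\le\mathbb E|Y|+2\mathbb E|Y_*|$. Then $W_2(Y,Y_*)^2\le4s$.*

*Proof.* In an optimal coupling, $Y\in\partial\varphi(Y_*)$ for a closed convex function $\varphi$ [Vil03, Theorem 2.12]. The map $m\mapsto m-(I+\partial\varphi)^{-1}(2m)$ is 1-Lipschitz and is the gradient of a function $f$. At $m=(Y+Y_*)/2$ it equals $d:=(Y-Y_*)/2$. Hence $|\nabla f(0)|\le\mathbb E|Y|+\mathbb E|Y_*|$, and
$$f(Y)-f(Y_*)=\int_{-1}^1\langle\nabla f(m+rd),d\rangle\,dr\ge\int_{-1}^1(1-|r|)|d|^2dr=|d|^2.$$

Let $G$ be an independent copy of $Y_*$, and put $\Phi_r(y):=\mathbb E\nabla f(ry+\sqrt{1-r^2}\,G)$. For $0\le r<1$, this field satisfies the conditions of the lemma. Gaussian integration by parts gives
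$$\frac d{dr}\mathbb Ef(rY+\sqrt{1-r^2}\,G)=\mathbb E\langle Y,\Phi_r(Y)\rangle-\mathbb E\operatorname{Tr}(V\nabla\Phi_r(Y)).$$
Integrating over $r\in[0,1]$ yields $\mathbb E|d|^2\le s$. ∎

*Proof of Proposition 1.5.* (a) The variable $|x_i|^2/p$ is an average of members of the uniformly integrable family. This gives (5).

For (2), condition on $x_j$. The event $|x_j|>\rho\sqrt n$ contributes at most $K\tau_\rho$ to $\mathcal L_n(\eta)$. Its complement contributes at most
$$k^2\rho^2\sup_{i,\,|w|=1}\mathbb E\big[|x_i^\top w|^2\mathbf 1_{\{|x_i^\top w|>\eta\sqrt n/(\rho\sqrt k)\}}\big],$$
which tends to zero.

(b) The test $A=I$ gives $\tau_\rho\le2M/n$ when $\rho^2\ge2K^2$. Hence (5) holds.

Fix $\rho$ and $i$. Put $\bar\xi_j:=\bar x_j/\sqrt n$ and $X:=\sum_{j\ne i}\sigma_j\bar\xi_j\bar\xi_j^\top$. Then
$$\mathbb EX^2\preceq K\rho^2I,\qquad\mathbb E|\operatorname{Tr}(\Sigma_iX)|/n\le C/\sqrt n.$$
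Split $X$ spectrally at absolute level $h$. One part has operator norm at most $h$. The absolute value of the other is at most $X^2/h$. Since $X$ is independent of $\xi_i$,
$$\mathbb E|\xi_i^\top X\xi_i|\le\frac{hM}n+\frac Ch+\frac C{\sqrt n}.$$
Letting $h\to\infty$ slowly, the left side tends to zero uniformly in $i$.

Put $Z_i:=\sum_{j\ne i}\langle\bar\xi_i,\bar\xi_j\rangle^4$. Khintchine's inequality gives $\max_i\mathbb E\sqrt{Z_i}\to0$. Given $\xi_i$, the terms of $Z_i$ are independent and bounded, with total mean at most $K\rho^6$. So $\mathbb EZ_i^2\le C$, and Hölder's inequality yields
$$\mathbb EZ_i\le(\mathbb E\sqrt{Z_i})^{2/3}(\mathbb EZ_i^2)^{1/3}\to0$$
uniformly in $i$. Thus $\delta_\rho\to0$ for every $\rho$, and (2) follows from (18). ∎
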